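\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf The Cost of Locally Maximized Robustness for\\ Multi-Agent Systems under Reciprocal Distance Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bottom-up control under local signal temporal logic tasks, conflicts can be handled by letting every agent maximize its own robustness. We ask how much this can cost the team. We consider $M$ agents in $\mathbb{R}^n$ whose tasks are conjunctions of Euclidean distance predicates, each predicate being shared by the agents that appear in it. The slack of such a task is the factor by which all distance thresholds can be shrunk without losing feasibility. We determine how much slack ensures that every configuration which no agent can improve alone satisfies all predicates. The critical slack is $1$ for $n=1$. For $n\ge2$, it is exactly $1/\sin(\pi/2M)$ if the predicates may contain offsets, and of order $M^{1/3}$, for fixed $n$, if they do not. Up to an additive term, the order $M^{1/3}$ persists when the smoothed robustness is maximized to a fixed positive precision. We also show that discrete infinity harmonic maps into the plane can miss the optimal Lipschitz constant by an arbitrarily large factor.
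\end{abstract}

\section{Introduction}

Signal temporal logic (STL) \cite{maler} comes with a robustness measure \cite{donze} that a feedback controller can try to increase. Lindemann and Dimarogonas \cite{source} use it for teams in which each agent has its own formula and follows the gradient of its own robustness. When the formulas in a cluster differ and collaboration cannot be scheduled, their repair scheme aims at maximizing each agent's robustness up to a precision $\delta$. In one of their scenarios, an agent that should stay close to two others ends up midway between them, and this outcome is called least violating. Later controllers for different collaborative formulas \cite{liu,marchesini} assume an acyclic task graph.

An agent in the middle of its neighbors has done all that it can do alone. Suppose that this is true of every agent. Has the team then done nearly all that it can do? In particular, can the agents be stuck in violation of tasks that are feasible with a wide margin? This is a question about worst-case equilibria in the sense of \cite{kp}. We answer it for conjunctions of distance predicates that are \emph{reciprocal}, i.e., a predicate on two agents belongs to the formulas of both. Without reciprocity, no margin is sufficient (Example \ref{ex:oneway}).

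The closest earlier results come from Lipschitz extension. If all thresholds are equal and there are no offsets, our equilibria are the discrete infinity harmonic maps on a graph. Scalar maps of this kind are unique and optimal \cite{lazarus,pssw}. Naor and Sheffield \cite{ns} and Sheffield and Smart \cite{ss} gave examples in the plane that are not optimal, see also \cite{bacak}. We are not aware of earlier bounds on the size of this loss, or of examples in which it is unbounded.

For $M$ agents in dimension $n\ge2$, we show that the critical margin is exactly the factor $1/\sin(\pi/2M)$ for predicates with offsets (Theorem \ref{thm:form}). Without offsets, it lies between $M^{1/3}/700$ and $\min\{\sqrt M,C\sqrt n\,M^{1/3}\}$ for an absolute constant $C$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The guarantees hold on all task graphs, with or without cycles. The lower bound of order $M^{1/3}$ survives joint moves of a bounded number of agents, and it survives the smoothing of \cite{source} at every fixed precision $\delta>0$. For equal thresholds, we prove that the loss is unbounded but do not determine its rate. All results concern configurations. They apply to any controller that reaches an equilibrium, and we make no claim about which configurations the hybrid system of \cite{source} reaches.

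Section \ref{sec:prelim} collects the preliminaries and Section \ref{sec:problem} formulates the problem. It is solved in Section \ref{sec:solution} and illustrated in Section \ref{sec:examples}. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, and $s_+:=\max(s,0)$. A spherically convex body in the unit sphere $\mathbb{S}^n\subset\mathbb{R}^{n+1}$ is the intersection of $\mathbb{S}^n$ with a closed convex cone that has interior points and differs from $\mathbb{R}^{n+1}$. Its inradius is the largest angular radius of a cap that it contains. We use two known results.

\begin{lemma}[Bezdek and Schneider \cite{bs}]\label{lem:bs}
If $\mathbb{S}^n$, $n\ge2$, is covered by finitely many spherically convex bodies, then their inradii sum to at least $\pi$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
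Let $\theta$ be a standard Gaussian vector in $\mathbb{R}^n$, and let $X\subset\mathbb{R}^n$ be finite with $0\in X$. Put $R:=\max_{p\in X}\|p\|$ and $Y:=\max_{p\in X}\ip{\theta}{p}$. Then
\[
R/3\le \E Y\le R\min\{\sqrt n,\sqrt{2\ln|X|}\}
\]
and $\Pr(Y\ge \E Y/2)\ge1/40$.
\end{lemma}

The lower bound holds since $\E\ip{\theta}{p}_+=\|p\|/\sqrt{2\pi}$, and the upper bound is standard \cite{blm}. The Gaussian Poincar\'e inequality \cite{blm} gives $\operatorname{Var}Y\le R^2\le9(\E Y)^2$, so the last claim is the Paley--Zygmund inequality.

\subsection{Reciprocal Distance Tasks}

There are $M$ agents with states $x_i\in\mathbb{R}^n$ and a finite set $\mathcal{L}$ of landmarks. Agents and landmarks are called vertices. A \emph{configuration} $x$ assigns a position to each vertex, the landmarks having the same positions in all configurations. Different vertices may occupy the same position.

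Let $\mathcal{E}$ be a finite set of edges, each joining an agent to another agent or to a landmark. Parallel edges are allowed. An edge $e=(i,j)$ has a threshold $c_e>0$ and an offset $d_e\in\mathbb{R}^n$, which changes sign when the edge is reversed. Define
\[
\Delta_e(x):=x_j-x_i-d_e,\qquad h_e(x):=c_e-\|\Delta_e(x)\|,
\]
and the predicate $\mu_e:=(h_e(x)\ge0)$. Let $\mathcal{E}_i\neq\emptyset$ be the set of edges at agent $i$, oriented away from $i$. The local formula of agent $i$ is
\[
\phi_i:=G_{[t_1,t_2]}\textstyle\bigwedge_{e\in\mathcal{E}_i}\mu_e ,
\]
i.e., its predicates must hold throughout a common time window. We call this collection of formulas a \emph{formation task}, and a \emph{proximity task} if all offsets vanish.

\subsection{Robustness}

The space robustness of agent $i$ at a configuration, and the smooth version used in \cite{source}, are
\[
\rho_i(x):=\min_{e\in\mathcal{E}_i}h_e(x),\qquad
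\tilde\rho_i(x):=-\ln\sum_{e\in\mathcal{E}_i}\exp(-h_e(x)).
\]
With $D:=\max_i|\mathcal{E}_i|$, we have $\rho_i-\ln D\le\tilde\rho_i\le\rho_i$. The team robustness is $\rho(x):=\min_i\rho_i(x)$. A trajectory satisfies all formulas if and only if $\rho(x(t))\ge0$ on $[t_1,t_2]$.

\section{Problem Statement}\label{sec:problem}

Since the time window is common, no agent can postpone its own formula in order to help another. This is the situation that the third repair stage of \cite{source} addresses. We formalize its goal as follows.

\begin{definition}[Equilibrium]
Let $\delta\ge0$. A configuration is a \emph{$\delta$-equilibrium} if no agent $i$ can increase $\rho_i$ by more than $\delta$ by changing only $x_i$. For $\delta=0$, it is called an \emph{equilibrium}. A \emph{smooth $\delta$-equilibrium} is defined in the same way with $\tilde\rho_i$ in place of $\rho_i$.
\end{definition}

Every smooth $\delta$-equilibrium is a $(\delta+\ln D)$-equilibrium.

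\begin{definition}[Slack]
The \emph{slack} of a task is the supremum of all $\kappa\ge0$ for which some configuration $y$ satisfies $\kappa\|\Delta_e(y)\|\le c_e$ for all $e\in\mathcal{E}$.
\end{definition}

For instance, if the thresholds are communication ranges, then a slack above $10$ means that all links could be maintained with a tenth of these ranges.

\begin{problem}\label{prob}
Let $K_{\rm f}(M,n)$ be the supremum of the slack over all formation tasks with at most $M$ agents in $\mathbb{R}^n$ that have an equilibrium $x$ with $\rho(x)<0$. Define $K_{\rm p}(M,n)$ in the same way for proximity tasks. Determine these critical slacks.
\end{problem}

Our upper bounds take the form
\begin{equation}\label{eq:guar}
\rho(x)\ge\min_{e\in\mathcal{E}}\big(c_e-K\|\Delta_e(y)\|\big)-\beta\quad\text{for all }y,
\end{equation}
which is also meaningful for infeasible tasks. If all equilibria of a class of tasks satisfy \eqref{eq:guar} with $\beta=0$, then the critical slack of the class is at most $K$.

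\section{Proposed Problem Solution}\label{sec:solution}

We first reduce Problem \ref{prob} to a geometric question. We then treat formation tasks, proximity tasks, and three extensions.

\subsection{Balanced Edge Sets}

Fix a configuration $x$. Write $\ell_e:=\|\Delta_e(x)\|$ for the length of $e$ and, if $\ell_e>0$, write $u_e:=\Delta_e(x)/\ell_e$. For $\mathcal{B}\subseteq\mathcal{E}$, let $\mathcal{B}_i$ be the edges of $\mathcal{B}$ at agent $i$, oriented away from $i$.

\begin{definition}
A nonempty set $\mathcal{B}$ of edges of positive length is \emph{$\zeta$-balanced} if, for each agent $i$ with $\mathcal{B}_i\ne\emptyset$, the convex hull of $\{u_e:e\in\mathcal{B}_i\}$ contains a vector of norm at most $\zeta$.
\end{definition}

\begin{lemma}\label{lem:reduce}
Let $x$ be a $\delta$-equilibrium and $K\ge0$. Let either $\delta=\zeta=\beta=0$, or $\zeta\in(0,1]$ and $\beta:=6\delta M/\zeta+3\delta/\zeta^2$. Assume that, for every $y$, each $\zeta$-balanced set contains an edge with $\ell_e\le K\|\Delta_e(y)\|$. Then \eqref{eq:guar} holds.

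\begin{proof}
It suffices to find either an edge with $c_e\le\rho(x)+\beta$, or a $\zeta$-balanced set on which $h_e(x)\le\rho(x)+\beta$.

For $\delta=0$, let $\mathcal{B}$ consist of the edges with $h_e(x)=\rho(x)$. If one of them has length zero, then $c_e=\rho(x)$. Otherwise $\mathcal{B}$ is $0$-balanced. Indeed, if the condition failed at agent $i$, then a small move of $x_i$ in a separating direction would shorten all edges of $\mathcal{B}_i$ and increase $\rho_i$.

For $\delta>0$, put $s:=3\delta/\zeta$ and
\[
\mathcal{A}_i:=\{e\in\mathcal{E}_i: h_e(x)\le\rho_i(x)+2s\}.
\]
Start at an agent with $\rho_i(x)=\rho(x)$, and let $\mathcal{U}$ be the set of agents that can be reached by leaving each agent $i$ through $\mathcal{A}_i$. Let $\mathcal{B}:=\bigcup_{i\in\mathcal{U}}\mathcal{A}_i$. If $e=(i,j)\in\mathcal{A}_i$ and $j$ is an agent, then reciprocity gives $\rho_j(x)\le h_e(x)\le\rho_i(x)+2s$. Hence $h_e(x)\le\rho(x)+2sM$ on $\mathcal{B}$. If some $e\in\mathcal{B}$ has $\ell_e<s/\zeta$, then $c_e\le\rho(x)+2sM+s/\zeta=\rho(x)+\beta$.

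Otherwise, we claim that $\mathcal{B}$ is $\zeta$-balanced. If not, there are $i\in\mathcal{U}$ and a unit vector $w$ with $\ip{w}{u_e}\ge\zeta$ on $\mathcal{A}_i$. Move $x_i$ to $x_i+sw$. The new length of $e\in\mathcal{A}_i$ is at most
\[
\sqrt{\ell_e^2-2s\zeta\ell_e+s^2}\le\ell_e-s\zeta+\frac{s^2}{2\ell_e}\le\ell_e-\frac{3\delta}{2}.
\]
Every other edge of $\mathcal{E}_i$ keeps a robustness above $\rho_i(x)+s\ge\rho_i(x)+3\delta$. Agent $i$ thus gains more than $\delta$, a contradiction.
\end{proof}
\end{lemma}

The converse direction produces equilibria.

\begin{lemma}\label{lem:pin}
Assume that all $\ell_e$ are positive, that each agent $i$ has two edges $e,e'\in\mathcal{E}_i$ with $u_e=-u_{e'}$, and that some $y$ satisfies $\kappa\|\Delta_e(y)\|\le\ell_e$ for all $e$. Choose $c_e:=\ell_e-\xi$ with $0<\xi<\min_e\ell_e$. Then $x$ is an equilibrium that violates every predicate, and the slack is at least $\kappa(1-\xi/\min_e\ell_e)$.

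\begin{proof}
All $h_e(x)$ equal $-\xi$. A displacement $w\neq0$ of an agent has a nonpositive inner product with $u_e$ or with $u_{e'}$, and therefore strictly lengthens that edge. The configuration $y$ gives the bound on the slack.
\end{proof}
\end{lemma}

One agent midway between two landmarks, with $y=x$ and $\xi\to0$, shows that $K_{\rm f}(M,n)\ge K_{\rm p}(M,n)\ge1$.

\subsection{The Exact Critical Slack for Formation Tasks}

The case $n=1$ of the next theorem is the maximum principle familiar from \cite{lazarus,pssw}. For $n\ge2$, we apply it in all directions at once.

\begin{theorem}\label{thm:form}
It holds that $K_{\rm f}(M,1)=K_{\rm p}(M,1)=1$ and
\[
K_{\rm f}(M,n)=\frac{1}{\sin\big(\pi/(2M)\big)}\qquad\text{for all }n\ge2 .
\]
Every equilibrium of a formation task satisfies \eqref{eq:guar} with $K=K_{\rm f}(M,n)$ and $\beta=0$.

\begin{proof}
Step A proves \eqref{eq:guar} with the stated values of $K$, and Step B shows that they cannot be improved.

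Step A: Let $\mathcal{B}$ be $0$-balanced, let $\mathcal{U}$ be its set of agents, and put $\varepsilon:=\max_{e\in\mathcal{B}}\|\Delta_e(y)\|/\ell_e$. By Lemma \ref{lem:reduce}, we have to show that $\varepsilon\ge1/K$. We may assume $\varepsilon<1$ and put $\alpha:=\arcsin\varepsilon$. Let $z:=x-y$, which vanishes at the landmarks, and let $Z:=\{0\}\cup\{z_i:i\in\mathcal{U}\}$. For $e=(i,j)\in\mathcal{B}$, the vector
\[
z_j-z_i=\Delta_e(x)-\Delta_e(y)
\]
is nonzero and makes an angle of at most $\alpha$ with $u_e$. In particular, $Z\neq\{0\}$.

If $n=1$, then each $z_i$ with $i\in\mathcal{U}$ has elements of $Z$ strictly on both sides. This forces $\min Z=\max Z=0$, a contradiction. Hence $\varepsilon\ge1$.

If $n\ge2$, regard $Z$ as a subset of $\mathbb{R}^{n+1}$. For $p\in Z$, let
\[
N(p):=\{\theta\in\mathbb{S}^n:\ip{\theta}{p}\ge\ip{\theta}{p'}\text{ for all }p'\in Z\}.
\]
These closed sets cover $\mathbb{S}^n$, and they still do so after those with empty interior are discarded. Each lies in a hemisphere, so $N(0)$ has inradius at most $\pi/2$.

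Suppose that $N(z_i)$, $i\in\mathcal{U}$, contains a cap of radius $r$ with center $\theta$. For every $e=(i,j)\in\mathcal{B}_i$, this cap lies in the hemisphere opposite to $z_j-z_i$. The angle between $\theta$ and $z_j-z_i$ is thus at least $\pi/2+r$. By balance, some $e\in\mathcal{B}_i$ has $\ip{\theta}{u_e}\ge0$, and for this edge the same angle is at most $\pi/2+\alpha$. Hence $r\le\alpha$. Lemma \ref{lem:bs} now gives $\pi/2+M\alpha\ge\pi$, i.e., $\varepsilon\ge\sin(\pi/(2M))$.

Step B: Only the case $M,n\ge2$ remains. Let $\pi/(2M)<\alpha<\pi/M$. Take a convex planar polygon with vertices $x_0=0,x_1,\dots,x_M$, indexed modulo $M+1$, whose exterior angles are $2\alpha$ at $x_1,\dots,x_M$ and $2\pi-2M\alpha$ at $x_0$. These angles lie in $(0,\pi)$ and sum to $2\pi$, so such a polygon can be circumscribed about a circle. Vertex $0$ is a landmark and the others are agents.

For each agent $i$, let $w_i$ be the unit vector in the plane of the polygon that makes the angle $\alpha$ with both $x_i-x_{i-1}$ and $x_{i+1}-x_i$. Introduce two new edges $e=(i,i\pm1)$ with
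\[
\ell_e:=\frac{\|x_{i\pm1}-x_i\|}{\cos\alpha},\qquad d_e:=x_{i\pm1}-x_i\mp\ell_ew_i .
\]
Consecutive agents are thus joined by two parallel edges. We have $\Delta_e(x)=\pm\ell_ew_i$, and the configuration $y=0$ has $\|\Delta_e(y)\|=\|d_e\|=\ell_e\sin\alpha$. Lemma \ref{lem:pin} with $\xi\to0$ gives $K_{\rm f}(M,n)\ge1/\sin\alpha$. Finally, let $\alpha\to\pi/(2M)$.
\end{proof}
\end{theorem}

\subsection{Satisfaction Guarantees for Proximity Tasks}

Without offsets, the edges are actual segments in $\mathbb{R}^n$, and the linear growth in Theorem \ref{thm:form} drops to a cube root. Put $\nu:=\min\{n,2\ln(|\mathcal{L}|+2)\}$ and $C:=5\cdot10^7$. We have not optimized this constant.

\begin{theorem}\label{thm:upper}
Consider a proximity task with $M$ agents in $\mathbb{R}^n$.
\begin{enumerate}
\item Every equilibrium satisfies \eqref{eq:guar} with $K=\sqrt M$ and $\beta=0$.
\item For $\delta\ge0$, every $\delta$-equilibrium satisfies \eqref{eq:guar} with $K=C\sqrt\nu\,M^{1/3}$ and $\beta=CM^2\delta$. Every smooth $\delta$-equilibrium does so with $\beta=CM^2(\delta+\ln D)$.
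\end{enumerate}
\end{theorem}

For the second part, we show that every nearly balanced set contains a fairly direct path between two landmarks. We need to know that, in a random direction, an agent is unlikely to have only edges of small slope. The proof of this fact is in the appendix.

\begin{lemma}\label{lem:small}
Let $\theta$ be a standard Gaussian vector, and let finitely many unit vectors $u_e$ have a convex combination of norm at most $\zeta\le1/4$. Then, for all $\eta\ge0$,
\[
\Pr\big(\textstyle\max_e\ip{\theta}{u_e}\le\eta\big)\le16\eta+8\zeta .
\]
\end{lemma}

\begin{lemma}\label{lem:path}
In a proximity task, let $\mathcal{B}$ be $\zeta$-balanced with $\zeta:=1/(2000M)$. Then two distinct landmarks $o$ and $a$ are joined by a path in $\mathcal{B}$ of length at most $C\sqrt\nu\,M^{1/3}\|x_a-x_o\|$.

\begin{proof}
We explore $\mathcal{B}$ from a landmark and measure progress by mean width, a quantity used in \cite{mp} to bound the length of descent curves. Step A selects a scale at which progress has been slow. Step B defines a random vertex that is often an agent if the claim fails. Step C shows that $M$ agents are too few for this.

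Step A: Replace $\mathcal{B}$ by one of its connected components, and let $\theta$ be a standard Gaussian vector. Call $e\in\mathcal{B}_i$ \emph{ascending} if $\ip{\theta}{u_e}>0$. By Lemma \ref{lem:small} with $\eta=0$, the event $\Omega$ that some agent of $\mathcal{B}$ has no ascending edge satisfies $\Pr(\Omega)\le8M\zeta=1/250$. Outside $\Omega$, a vertex maximizing $\ip{\theta}{x_v}$ is a landmark. Hence $\mathcal{B}$ contains a landmark $o$, and we may assume $x_o=0$.

View the edges as segments that are glued only at common vertices. For a point $p$ of this network, let $x_p$ be its position and $\tau_p$ its distance from $o$ along the network. Define
\[
H_t(\theta):=\max_{\tau_p\le t}\ip{\theta}{x_p}\ge0,\qquad W(t):=\E H_t(\theta).
\]
The function $W$ is continuous and bounded. By Lemma \ref{lem:gauss}, $W(t)\ge\|x_p\|/3$ whenever $\tau_p\le t$, so that $W(t)\ge t/3$ for small $t$. Put $T:=25000M^{1/3}$. There is a first $t_0>0$ with $W(t_0)=t_0/T$. Since the claim is scale invariant, we may assume $t_0=T$. Then
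\[
W(T)=1,\qquad W(T/4)\ge1/4 .
\]
All points with $\tau_p\le T$ satisfy $\|x_p\|\le3$. It follows that
\begin{equation}\label{eq:short}
\ell_e\le6\quad\text{if $e$ contains a point with }\tau_p\le3T/4 .
\end{equation}
Otherwise a subsegment of length between $6$ and $7$ containing that point would lie in a ball of radius $3$.

Step B: Let $V$ be the set of vertices with $\tau_v\le T$, and put
\[
Y:=\max_{v\in V,\ \tau_v\le T/2}\ip{\theta}{x_v},\qquad Q:=\max_{a\in V\cap\mathcal{L}}\ip{\theta}{x_a}.
\]
By \eqref{eq:short}, $Y\ge H_{T/4}(\theta)$. Hence $\E Y\ge1/4$, and Lemma \ref{lem:gauss} gives $\Pr(Y\ge1/8)\ge1/40$. Suppose that the claim fails. Since $CM^{1/3}=2000T$, all landmarks in $V$ then satisfy $\|x_a\|\le1/(2000\sqrt\nu)$. Hence $\E Q\le1/2000$ and, as $Q\ge0$, we get $\Pr(Q\ge1/8)\le1/250$.

Let $\eta:=M^{-1/3}/30\ge\zeta$ and $\lambda:=720\eta$. Draw $t$ uniformly from $[T/2,3T/4]$, independently of $\theta$, and define
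\[
F(\theta,t):=\max_{v\in V}\big(\ip{\theta}{x_v}-\eta(\tau_v-t)_+\big).
\]
Let $v$ now denote the maximizer, with ties broken by a fixed order. Note that $0\le Y\le F\le H_T$. If $Y\ge1/8>Q$, then $v$ is not a landmark. Consequently, the event that $v$ is an agent with an ascending edge has probability at least
\begin{equation}\label{eq:often}
1/40-2/250\ge1/60 .
\end{equation}

Step C: We split this event into three cases. In the last two, $\tau_v\le t$. By \eqref{eq:short}, every $e=(v,j)\in\mathcal{B}_v$ then has $j\in V$, and the penalty $\eta(\tau_j-t)_+$ of $j$ is at most $\eta\ell_e$.

\emph{Case 1: $\tau_v>t$.} For fixed $\theta$, the function $F(\theta,\cdot)$ is piecewise linear and nondecreasing with values in $[0,H_T(\theta)]$. Its right derivative is at least $\eta$ at every $t$ in this case, so these $t$ have measure at most $H_T(\theta)/\eta$. The case has probability at most $4/(\eta T)$.

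\emph{Case 2: $t-\lambda\le\tau_v\le t$.} Maximality of $v$ gives $\ip{\theta}{u_e}\le\eta$ for all $e\in\mathcal{B}_v$. For a fixed agent, this condition on $\theta$ has probability at most $24\eta$ by Lemma \ref{lem:small}. The independent condition on $t$ has probability at most $4\lambda/T$. The case has probability at most $96M\eta\lambda/T$.

\emph{Case 3: $\tau_v<t-\lambda$.} Let $e=(v,j)$ be ascending. By maximality of $v$, the vertex $j$ has a positive penalty. Hence $\tau_j>t$ and $\ell_e>\lambda$. Let $\theta'$ be another independent standard Gaussian vector, and put
\[
J:=F(\theta+2\eta\theta',t)-F(\theta,t)-2\eta\ip{\theta'}{x_v}.
\]
Evaluating the first maximum at $v$ shows that $J\ge0$ always. Evaluating it also at $j$ shows that, in Case 3,
\[
J\ge\eta\lambda\,\big(2\ip{\theta'}{u_e}-1\big)_+ .
\]
The last factor has conditional mean $0.395\ldots>1/3$ given $(\theta,t)$. Therefore $\E J\ge\eta\lambda\Pr(\text{Case 3})/3$. On the other hand, $\E\ip{\theta'}{x_v}=0$, and $\theta+2\eta\theta'$ has the law of $s\theta$ with $s:=\sqrt{1+4\eta^2}$. Since $F(s\theta,t)\le F(\theta,t)+(s-1)H_T(\theta)$, we obtain $\E J\le s-1\le2\eta^2$. The case has probability at most $6\eta/\lambda=1/120$.

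Comparing the three cases with \eqref{eq:often} yields
\[
T\le120\big(4/\eta+69120M\eta^2\big)=23616M^{1/3},
\]
which contradicts the choice of $T$.
\end{proof}
\end{lemma}

\emph{Proof of Theorem \ref{thm:upper}:}
For 2), take the path of Lemma \ref{lem:path} and any configuration $y$. The lengths $\|\Delta_e(y)\|$ along this path sum to at least $\|x_a-x_o\|$. Hence one of its edges has $\ell_e\le C\sqrt\nu M^{1/3}\|\Delta_e(y)\|$. Now apply Lemma \ref{lem:reduce} with $\zeta=1/(2000M)$, for which $6\delta M/\zeta+3\delta/\zeta^2\le CM^2\delta$. The smooth case follows by replacing $\delta$ with $\delta+\ln D$.

For 1), let $\mathcal{B}$ be $0$-balanced and $\varepsilon:=\max_{e\in\mathcal{B}}\|\Delta_e(y)\|/\ell_e$. At each agent $i$ of $\mathcal{B}$, there is a probability distribution on $\mathcal{B}_i$ under which $\Delta_e(x)$ has mean zero. Run the resulting random walk from an agent $i$ until it meets a landmark. Its position is a bounded martingale with steps of length at least $\min_{\mathcal{B}}\ell_e>0$. It therefore stops almost surely, at a position $X$ with $\E X=x_i$. If $S$ is the sum of its squared step lengths, then
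\[
0<\E S=\E\|X-x_i\|^2\le\E\|X-y_i\|^2 .
\]
Erasing the loops of the walk leaves a path of at most $M$ edges from $i$ to the final landmark. Following this path in $y$ gives $\|X-y_i\|^2\le\varepsilon^2MS$ by the Cauchy--Schwarz inequality. Hence $\varepsilon\ge1/\sqrt M$, and Lemma \ref{lem:reduce} applies. \hfill$\blacksquare$

\subsection{A Matching Construction}

A step of length $\alpha$ along a tangent of the unit circle gains only about $\alpha^2/2$ in radius. This delaying effect is known from balancing games \cite{spencer} and their relation to curvature flow \cite{ks}. We use it to build ``towers'' of nested polygons that are small in the plane but take long to cross along the edges. Six towers are then arranged so that they hold each other in place.

\begin{theorem}\label{thm:lower}
For $n\ge2$, it holds that $K_{\rm p}(M,n)\ge M^{1/3}/700$, and three landmarks suffice. Consequently, $K_{\rm p}(M,n)=\Theta(M^{1/3})$ for every fixed $n\ge2$.

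\begin{proof}
Step A constructs a family of segments, Step B derives the configuration $x$, and Step C gives a much better configuration $y$.

Step A: We work in a plane, identified with $\mathbb{C}$. Let $\omega:=\exp(2\pi\mathrm{i}/3)$. For $a\in\mathbb{Z}_3$, place a landmark at $q_a:=3\omega^a$, and let $\mathcal{T}_a$ be the triangle with corners $q_a$, $\omega^{a+1}$, and $\omega^{a+2}$. The point $\omega^a$ lies inside $\mathcal{T}_a$, at distance $\sqrt{3/13}>1/4$ from its boundary.

Let $m\ge8$ be even, $\alpha:=2\pi/m<1$, and $N:=\lfloor\alpha^{-2}\rfloor\ge\alpha^{-2}/2$. For $0\le j\le N$, put $R_j:=\frac14(\cos\alpha)^{N-j}$. Since $(\cos\alpha)^N\ge1-N\alpha^2/2\ge1/2$, all $R_j$ lie in $[1/8,1/4]$. For each ordered pair $a\neq b$ in $\mathbb{Z}_3$, the \emph{tower} $(a,b)$ uses the points
\[
p_{j,k}:=\omega^b+R_j\exp\big(\mathrm{i}(\varphi+k\alpha)\big),\qquad k\in\mathbb{Z}_m,
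\]
and consists of the following segments.
\begin{itemize}
\item Level $0$: the segment $[p_{0,0},p_{0,m/2}]$, whose midpoint is $\omega^b$.
\item Level $j\in\{1,\dots,N\}$: for each $k$, the segment $[p_{j,k-1},p_{j,k+1}]$, whose midpoint is $p_{j-1,k}$.
\item Level $N+1$: for each $k$, the chord of $\mathcal{T}_b$ through $p_{N,k}$ that is perpendicular to $p_{N,k}-\omega^b$.
\end{itemize}
Choose $\varphi$ such that no segment of level $0$ is parallel to a side of a triangle and no chord ends in a corner. This excludes finitely many angles. The family consists of the six towers and the nine sides of the triangles. Segments of different towers count as different even if they coincide.

Six ends of sides lie at the landmarks. Every other end of a segment \emph{rests} on a designated segment, as follows.
\begin{itemize}
\item An end at $\omega^b$ of a side of $\mathcal{T}_a$ rests on level $0$ of the tower $(a,b)$.
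\item An end at $p_{j,k}$ of a segment of level $j\le N$ rests on segment $k$ of level $j+1$ in the same tower.
\item An end of a segment of level $N+1$ in the tower $(a,b)$ rests on the side of $\mathcal{T}_b$ that contains it.
\end{itemize}
In each case, the end lies in the relative interior of the designated segment, and the two segments are not parallel.

Step B: Place a separate agent at each end of each segment, except that the six ends at the points $q_a$ are the landmarks themselves. This defines $x$. Join each agent to the two ends of the segment on which it rests, and say that it \emph{owns} these two edges. They have positive lengths and opposite directions. The number of agents is at most
\[
30+12m(N+1)\le30+6m^3/\pi^2\le m^3 .
\]

Step C: In $y$, put all ends of the sides of $\mathcal{T}_a$ at $q_a$. Put the ends of the segments of level $j$ in the tower $(a,b)$ at
\[
q_a+\frac{\min(j,N)}{N}\,(q_b-q_a).
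\]
All edges have length zero in $y$, except for those from level $j-1$ to level $j$ with $1\le j\le N$. These have length $3\sqrt3/N$ in $y$, and length $R_{j-1}\tan\alpha\ge\alpha/8$ in $x$. Lemma \ref{lem:pin} therefore applies with
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\alpha N}{24\sqrt3}\ge\frac{m}{96\sqrt3\,\pi}>\frac{m}{523}.
\end{equation}
For $M\ge512$, the largest even $m\le M^{1/3}$ satisfies $m\ge0.8M^{1/3}$, which gives the lower bound. For $M<512$, it follows from $K_{\rm p}\ge1$. The upper bound is Theorem \ref{thm:upper}.
\end{proof}
\end{theorem}

\subsection{Extension to Collaboration, Smoothing, and Equal Thresholds}

One may hope to escape from bad equilibria by letting a few agents collaborate. Sheffield and Smart \cite{ss} already observed that their example can only be recognized as suboptimal by looking at many vertices together. Here, groups of bounded size do not even change the order of the loss.

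\begin{corollary}\label{cor:coal}
For every $k\ge1$ and every even $m\ge8$, there is a planar proximity task with at most $(k+1)m^3$ agents and slack at least $m/523$ that has the following property. Some configuration violates every predicate, and every nontrivial move of at most $k$ agents from it strictly decreases $\rho$.

\begin{proof}
Take $k+1$ copies of the agents in Theorem \ref{thm:lower}, indexed by $s\in\mathbb{Z}_{k+1}$, with the same positions in $x$ and in $y$. The landmarks are not copied. Let the edges owned by copy $s$ lead to copy $s+1$ or to the landmarks. Choose the thresholds by Lemma \ref{lem:pin} with small $\xi$. A nonempty set of at most $k$ moving agents misses a copy. It thus contains an agent in some copy $s$ while no agent in copy $s+1$ moves. This agent strictly lengthens an edge that it owns.
\end{proof}
\end{corollary}

Smoothing does not change the order either, as long as the precision is positive. Moreover, the gradients that the feedback law of \cite{source} follows can all be small. The next two corollaries are proved in the appendix.

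\begin{corollary}\label{cor:smooth}
For every $\delta\in(0,1]$, there is a constant $C_\delta$ with the following property. For every even $m\ge8$ and every $B>0$, some planar proximity task with at most $C_\delta m^3$ agents and slack at least $m/523$ has a smooth $\delta$-equilibrium $x$ with
\[
\rho_i(x)\le-B,\qquad\big\|\partial\tilde\rho_i(x)/\partial x_i\big\|\le\delta\qquad\text{for all }i .
\]
The task graph does not depend on $B$.
\end{corollary}

Since $B$ is arbitrary, no additive term depending only on $\delta$ and the task graph can replace the factor $M^{1/3}$ in Theorem \ref{thm:upper}.

\begin{remark}
The assumption $\delta>0$ is needed here. A smooth $0$-equilibrium with all $\ell_e>0$ is a stationary point, and hence a minimizer, of the convex function $\Phi:=\sum_{e\in\mathcal{E}}\exp(-h_e)$. This is the usual potential game argument \cite{ms}. It gives $\rho(x)\ge-\ln\Phi(x)\ge\rho(y)-\ln|\mathcal{E}|$ for all $y$.
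\end{remark}

Finally, consider a proximity task whose thresholds are all equal. At an equilibrium, each agent minimizes the distance to its farthest neighbor. This is the definition of a discrete infinity harmonic map in \cite{ss}, with the landmarks as boundary vertices. The Lipschitz constant of the map is its largest edge length. By Theorem \ref{thm:upper}, it is at most $\min\{\sqrt M,C\sqrt\nu M^{1/3}\}$ times the optimal one. No constant factor is possible.

\begin{corollary}\label{cor:equal}
For every $\kappa>0$, there are a finite unweighted graph with three boundary vertices and a discrete infinity harmonic map from it to $\mathbb{R}^2$ whose Lipschitz constant is more than $\kappa$ times that of another map with the same boundary values.
\end{corollary}

\section{Examples}\label{sec:examples}

\begin{example}
In Scenario 2 of \cite{source}, agents $2$ and $3$ have to come within distance $5$ of two landmarks that are $80$ apart. Agent $1$ has to stay within distance $10$ of both agents. The reported robustness level of agent $1$ is $-30$. Now use a common time window, and let agents $2$ and $3$ share their predicates with agent $1$. The task graph is a path with thresholds $5,10,10,5$. At an equilibrium, the edges of least robustness are $0$-balanced, as in the proof of Lemma \ref{lem:reduce}. They must therefore form the whole path, and the path is straight. Hence $\rho=(30-80)/4=-12.5$, which is optimal.
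\end{example}

\begin{example}
With a cycle, three agents can already be stuck, as in the triangle example of \cite{ns}. Let $x_a:=\omega^a$ and $q_a:=2\omega^a-\omega^{a+1}$ for $a\in\mathbb{Z}_3$. Join agent $a$ to agent $a+1$ and to a landmark at $q_a$, with all thresholds equal to $1.7$. All edges have length $\sqrt3>1.7$, and $x_a$ is the midpoint of $q_a$ and $x_{a+1}$. Thus $x$ is a violating equilibrium. At $y_a:=q_a/(1+\sqrt3)$, all edges have length $\sqrt{21}/(1+\sqrt3)<1.68$. By Theorem \ref{thm:upper}, a proximity task with three agents has no violating equilibrium once its slack exceeds $\sqrt3$. For formation tasks with three agents, the critical slack is exactly $2$.
\end{example}

\begin{example}\label{ex:oneway}
Reciprocity cannot be dropped, even on a line. Let agent $1$ require $|x_1|\le1$ and $|x_1-x_2|\le1$, while agent $2$ only requires $|x_2-4|\le c$. Then $x=(2,4)$ is a violating equilibrium. However, $y=(0,0)$ shows that the slack is at least $c/4$, which is arbitrarily large.
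\end{example}

\section{Conclusion}\label{sec:conclusion}

For reciprocal distance tasks, we determined how much slack is needed before individually maximal robustness implies that all tasks are satisfied. On a line, feasibility is enough. In every fixed higher dimension, the critical slack is $1/\sin(\pi/2M)$ with offsets and of order $M^{1/3}$ without them. A repair scheme that promises a nearly least violating outcome for large teams hence needs a stronger stopping criterion than optimality for each agent, or for each group of bounded size.

It remains open whether the factor $\sqrt\nu$ in Theorem \ref{thm:upper} can be removed, and how fast the loss grows when all thresholds are equal.

\begin{thebibliography}{99}
\bibitem{maler} O. Maler and D. Nickovic, ``Monitoring temporal properties of continuous signals,'' in \emph{Proc. FORMATS/FTRTFT}, 2004.
\bibitem{donze} A. Donz\'e and O. Maler, ``Robust satisfaction of temporal logic over real-valued signals,'' in \emph{Proc. FORMATS}, 2010.
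\bibitem{source} L. Lindemann and D. V. Dimarogonas, ``Decentralized robust control of coupled multi-agent systems under local signal temporal logic tasks,'' in \emph{Proc. American Control Conference}, 2018; arXiv:1709.07723.
\bibitem{liu} S. Liu, A. Saoud, and D. V. Dimarogonas, ``Controller synthesis of collaborative signal temporal logic tasks for multi-agent systems via assume-guarantee contracts,'' arXiv:2309.13499.
\bibitem{marchesini} G. Marchesini, S. Liu, L. Lindemann, and D. V. Dimarogonas, ``Decentralized control of multi-agent systems under acyclic spatio-temporal task dependencies,'' arXiv:2409.05106.
\bibitem{kp} E. Koutsoupias and C. Papadimitriou, ``Worst-case equilibria,'' in \emph{Proc. STACS}, 1999.
\bibitem{lazarus} A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist, and D. H. Ullman, ``Combinatorial games under auction play,'' \emph{Games Econom. Behav.}, vol. 27, 1999.
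\bibitem{pssw} Y. Peres, O. Schramm, S. Sheffield, and D. B. Wilson, ``Tug-of-war and the infinity Laplacian,'' \emph{J. Amer. Math. Soc.}, vol. 22, 2009.
\bibitem{ns} A. Naor and S. Sheffield, ``Absolutely minimal Lipschitz extension of tree-valued mappings,'' \emph{Math. Ann.}, vol. 354, 2012; arXiv:1005.2535.
\bibitem{ss} S. Sheffield and C. K. Smart, ``Vector-valued optimal Lipschitz extensions,'' \emph{Comm. Pure Appl. Math.}, vol. 65, 2012; arXiv:1006.1741.
\bibitem{bacak} M. Ba\v{c}\'ak, J. Hertrich, S. Neumayer, and G. Steidl, ``Minimal Lipschitz and $\infty$-harmonic extensions of vector-valued functions on finite graphs,'' arXiv:1903.04873.
\bibitem{bs} K. Bezdek and R. Schneider, ``Covering large balls with convex sets in spherical space,'' \emph{Beitr\"age Algebra Geom.}, vol. 51, pp. 229--235, 2010.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
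\bibitem{mp} P. Manselli and C. Pucci, ``Maximum length of steepest descent curves for quasi-convex functions,'' \emph{Geom. Dedicata}, vol. 38, 1991.
\bibitem{spencer} J. Spencer, ``Balancing games,'' \emph{J. Combin. Theory Ser. B}, vol. 23, 1977.
\bibitem{ks} R. V. Kohn and S. Serfaty, ``A deterministic-control-based approach to motion by curvature,'' \emph{Comm. Pure Appl. Math.}, vol. 59, 2006.
\bibitem{ms} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games Econom. Behav.}, vol. 14, 1996.
\end{thebibliography}

\section*{Appendix}

\emph{Proof of Lemma \ref{lem:small}:}
Let $\bar u=\sum_ep_eu_e$ be the convex combination. On the event in question,
\[
\sum_ep_e|\ip{\theta}{u_e}|=2\sum_ep_e\ip{\theta}{u_e}_+-\ip{\theta}{\bar u}\le2\eta+|\ip{\theta}{\bar u}|.
\]
By Markov's inequality, the indices $e$ with
\begin{equation}\label{eq:flat}
|\ip{\theta}{u_e}|\le4\eta+2|\ip{\theta}{\bar u}|
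\end{equation}
then have total weight at least $1/2$. Fix $e$ and put $Z:=\ip{\theta}{u_e}$. Decomposing $\bar u$ along $u_e$ and orthogonally to it gives $|\ip{\theta}{\bar u}|\le\zeta(|Z|+|Z'|)$, where $Z'$ is standard normal and independent of $Z$. As $\zeta\le1/4$, \eqref{eq:flat} implies $|Z|\le8\eta+4\zeta|Z'|$. This has probability at most $8\eta+4\zeta$, because $\Pr(|Z|\le r)\le r$ and $\E|Z'|\le1$. The expected weight of the indices satisfying \eqref{eq:flat} is thus at most $8\eta+4\zeta$, and the claim follows. \hfill$\blacksquare$

\emph{Proof of Corollary \ref{cor:smooth}:}
Start from the construction in Theorem \ref{thm:lower}. Orient each edge $e$ away from its owner, and let $k_e$ be the number of edges with the same head as $e$. At most two ends rest on any segment of a tower. Hence $k_e\le2$, except for the $24m$ edges owned by ends of level $N+1$, for which $k_e\le24m$.

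Split $e$ into $1+\lceil\delta^{-1}\ln(k_e/\delta)\rceil$ equal pieces, both in $x$ and in $y$, by inserting new agents. The total number of agents is at most $C_\delta m^3$. Number the pieces $r=0,1,\dots$ from the owner, and choose thresholds such that piece $r$ has robustness $-B'+r\delta$ at $x$. Here, $B'$ is so large that all these values are at most $-B$. We enlarge the whole picture beforehand by a sufficiently large factor. The thresholds are then positive and, by \eqref{eq:kappa}, the slack is at least $m/523$.

Write $S_i:=\sum_{e\in\mathcal{E}_i}\exp(-h_e)$, so that $\tilde\rho_i=-\ln S_i$ and
\[
\partial\tilde\rho_i/\partial x_i=S_i^{-1}\textstyle\sum_{e\in\mathcal{E}_i}\exp(-h_e)\,u_e .
\]
By the triangle inequality, a move of agent $i$ cannot decrease the total length of two opposite edges. Their joint contribution to $S_i$ therefore stays at least twice the geometric mean of their contributions at $x$.

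At an original agent, the first pieces of its two own edges are opposite and contribute $\exp(B')$ each. All incoming pieces together contribute at most $\delta\exp(B')$. The agent can thus gain at most $\ln(1+\delta/2)$, and its gradient has norm at most $\delta/2$. A new agent has exactly two edges, which are opposite and whose robustness values differ by $\delta$. It can gain at most $\ln\cosh(\delta/2)$, and its gradient has norm $\tanh(\delta/2)$. All four quantities are at most $\delta$. \hfill$\blacksquare$

\emph{Proof of Corollary \ref{cor:equal}:}
Take the construction in Theorem \ref{thm:lower} with $m>523\kappa$. Each agent is the intersection point of two nonparallel lines, namely those of its own segment and of the segment on which it rests. Each landmark is the intersection point of the lines of two sides.

Replace the line of each segment by a nearby line that passes through a rational point and has a rational unit direction vector. This is possible since rational points are dense in the unit circle. Redefine the agents and landmarks as the corresponding intersection points, and define $y$ as before with the new landmarks. If the perturbation is small, then every agent still lies strictly between the two ends of its designated segment. Moreover, $\kappa\|\Delta_e(y)\|<\ell_e$ still holds for all $e$.

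All vertices of $x$ are now rational points, and every edge has a rational unit direction. Hence all $\ell_e$ are rational. Rescale so that they are integers greater than one, and split each edge $e$ into $\ell_e$ equal pieces, both in $x$ and in $y$. The resulting graph is simple. In $x$, all edges have length $1$ and every agent has two opposite edges, so $x$ is discrete infinity harmonic. In $y$, all edges are shorter than $1/\kappa$. \hfill$\blacksquare$

\end{document}
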